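\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{tikz}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Delay of Random-Useful Dissemination in a Bidirectional Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Poisson flows of packets enter a network of $N$ nodes, and every packet has to be copied to all nodes over links with Poisson transmission epochs. Under the \emph{Random-Useful} (RU) discipline, a link sends a packet chosen uniformly among those that its tail has and its head lacks. RU is known to be stable at every load below $1$. We study how its steady-state delay depends on $N$ when the topology is arbitrary.

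For bidirectional networks (equal capacities in the two directions of each link), we show that the worst-case behavior changes exactly at the fractional spanning-tree packing number $\sigma$. Fix $\varepsilon>0$. If the total arrival rate is at most $\sigma/(1+\varepsilon)$, then the mean number of packets in the network is at most $N^{O(\log N(\log\log N)^2)}$, whatever the topology, the capacities and the placement of the sources. This covers every fixed load below $1/2$. In contrast, there are bounded-degree bidirectional networks, with arrival rate at most $(1+\varepsilon)\sigma$ and a fixed load below $1$, in which this number is exponential in $N$. Exponential examples exist at every load in $(3/4,1)$.

Finally, for a single source and any fixed load below $1$, we prove an $e^{O(N)}$ bound for all networks and a polynomial bound for unit-capacity expanders.
\end{abstract}

\section{Introduction}

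Blockchains and peer-to-peer streaming systems deliver every packet to every node using only exchanges between neighbors. We study the model of such systems from \cite{MTGR,MT}, in the multi-source form given by Gopalan and Stolyar \cite{GS}. There are $N$ nodes, which create packets at total rate $\Lambda$. Each link gets opportunities to transmit at a rate called its capacity, and carries at most one packet per opportunity. A packet is \emph{useful} on link $(u,v)$ if $u$ has it and $v$ does not. The \emph{Random-Useful} (RU) discipline transmits a uniformly chosen useful packet. It needs no knowledge of the topology, the capacities or the arrival rates.

RU is stable whenever the \emph{load} $\rho$, the largest ratio of traffic to capacity over all cuts, is less than $1$ \cite{MT,GS}. No discipline can do better. But stability is a property of a fixed network, and it does not say how long a packet takes when $N$ is large. Gopalan and Stolyar measure this by the \emph{slowdown}: the mean sojourn time of a packet, divided by its mean sojourn time in the absence of other packets. For the complete symmetric network they conjecture that the slowdown has a finite limit. Since the appeal of RU is that it works on every topology, we ask about delay on every topology. \emph{How much of the capacity of an arbitrary network can RU use before its delay becomes exponentially large?}

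We consider \emph{bidirectional} networks, in which the two directions of each link have equal capacities. The relevant quantity turns out to be the \emph{tree-packing number} $\sigma$, the largest total weight of spanning trees that fit fractionally into the undirected network. If $\Lambda$ is below $\sigma$ by a fixed factor, the mean number of packets in \emph{every} bidirectional network is at most quasi-polynomial in $N$. If $\Lambda$ is allowed to exceed $\sigma$ by any fixed factor, this number can be exponential in $N$. One always has $\Lambda/\sigma\le 2\rho$, so the upper bound applies at every load below $1/2$.

Large delays are caused by duplication. A packet that has crossed a cut stays useful on the other links of the cut until it reaches their heads, so it may cross again. RU avoids this waste only if the backlog in front of the cut is large compared with the backlog beyond it. Along a sequence of nested cuts these ratios can multiply. We show that below $\sigma$ only poly-logarithmically many such multiplications are needed.

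\subsection{Related Work}

Papers \cite{MTGR,MT} prove the maximum stability of RU for a single source, and deduce from it Edmonds' theorem on packing arborescences \cite{Edm}. Paper \cite{GS} extends this to several sources, and shows that the Oldest-Useful discipline is not maximally stable. These are the works closest to ours. Their proofs use fluid limits and do not bound the delay in terms of $N$. Our estimate \eqref{eq-f} is a finite-time version of the main estimate of \cite{MT}. Stability bounds for Oldest-Useful in terms of conductance are given in \cite{GSWV}.

For the complete graph, the delay of uncoded dissemination under various rules is analyzed in \cite{SHM,BMMPT}. Paper \cite{Hae} treats general graphs when nodes may send linear combinations of packets. Maximally stable broadcast policies that use non-local state information are designed in \cite{SPM,SM}. Paper \cite{EGP} determines, within a logarithmic factor, the best completion time of centralized uncoded broadcast in a bidirectional network. For packets with fixed routes and adversarial arrivals, it is known that stable disciplines can have exponential delay \cite{AAF}.

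Our proof borrows several ideas. The number $\sigma$ is that of Nash-Williams and Tutte \cite{NW,Tut}. Splitting a graph into expanders along sparse cuts \cite{KVV}, and iterating this after contraction \cite{GRST}, are standard tools. Requiring better expansion from smaller sets appears in \cite{SS}, and extracting highly connected subgraphs from dense graphs goes back to Mader \cite{Mad}. Definition~\ref{def-served} is modeled on the strict service curves of network calculus \cite{LBT}. What we add is that, under RU, such service guarantees pass from one level of an expander hierarchy to the next.

\subsection{Contributions of This Paper}

\begin{enumerate}
\item Our main result (Theorem~\ref{th-main}) concerns any bidirectional network with $\sigma\ge(1+\varepsilon)\Lambda$. For fixed $\varepsilon>0$, the mean steady-state number of packets under RU is at most $N^{O(\log N(\log\log N)^2)}$. In particular, at any fixed load below $1/2$, the slowdown is at most quasi-polynomial.
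\item We show that $\sigma$ cannot be replaced by any larger multiple of $\sigma$ (Theorem~\ref{th-exp}). There are bidirectional networks of bounded degree, with $\Lambda\le(1+\varepsilon)\sigma$ and a fixed load below $1$, whose slowdown is exponential in $N$. The same construction gives exponential slowdown at every load in $(3/4,1)$.
\item For a single source at any fixed load below $1$, we bound the mean number of packets by $e^{O(N)}$ in every network, and by a polynomial in unit-capacity expanders (Theorem~\ref{th-single}).
\end{enumerate}

We do not determine the worst case at loads in $[1/2,3/4]$, and we do not know whether the bound in item 1 can be made polynomial. The conjectures of \cite{GS} on the complete symmetric network are not addressed here.

\subsection{Outline of the Rest of the Paper}

Section~\ref{sec-model} defines the model and relates backlog to delay. Section~\ref{sec-exp} constructs the networks with exponential delay. Section~\ref{sec-main} proves the main result, and can be read independently of Section~\ref{sec-exp}. Section~\ref{sec-single} applies the same method to single-source networks. Section~\ref{sec-concl} lists open questions.

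\section{Model}\label{sec-model}

\subsection{Model Definition}

The network has a set $V$ of $N\ge2$ nodes. Link $(u,v)$ has capacity $c_{uv}\ge0$, where zero means that the link is absent. Node $u$ creates packets as a Poisson process of rate $\lambda_u\ge0$, and $\Lambda=\sum_u\lambda_u>0$. Link $(u,v)$ has a Poisson process of epochs of rate $c_{uv}$. All these processes are independent. At an epoch of $(u,v)$, a uniformly chosen useful packet, if there is one, is copied to $v$. A packet departs when all nodes have it.

The state records, for each subset of nodes, how many packets in the network are held by exactly that subset. This is a countable Markov chain with bounded rates, which we restrict to the states reachable from the empty one. The network is \emph{stable} if the chain is positive recurrent. We then write $X$ for the steady-state number of packets in the network.

For disjoint sets $A,B\subseteq V$, let $c(A,B)=\sum_{u\in A,v\in B}c_{uv}$ and $\lambda(A)=\sum_{u\in A}\lambda_u$. The \emph{load} is
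\begin{equation}\label{eq-load}
\rho=\max\Big\{\frac{\lambda(A)}{c(A,V\setminus A)}:\ A\subset V,\ \lambda(A)>0\Big\}.
\end{equation}

\begin{theorem}[\cite{MT} for one source; theorem 3.2 in \cite{GS}]\label{th-known}
A strongly connected network with $\rho<1$ is stable under RU.
\end{theorem}

\begin{definition}
A network is \emph{bidirectional} if $c_{uv}=c_{vu}$ for all $u,v$. We then view the two links as one edge $\{u,v\}$ of capacity $c_{uv}$. For a partition $\cP$ of $V$, let $c(\cP)$ be the total capacity of the edges joining different parts. The \emph{tree-packing number} is
\[
\sigma=\min_{|\cP|\ge2}\frac{c(\cP)}{|\cP|-1}.
\]
\end{definition}

By \cite{NW,Tut}, $\sigma$ is the value of a maximum fractional packing of spanning trees. We use only the formula above.

\begin{lemma}\label{lem-half}
In a connected bidirectional network, $\rho\le\Lambda/\sigma\le2\rho$.
\end{lemma}

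\begin{proof}
Every cut has capacity at least $\sigma$, which gives the first inequality. For a partition $\cP$ with at least two parts,
\[
2c(\cP)=\sum_{A\in\cP}c(V\setminus A,A)\ge\frac1\rho\sum_{A\in\cP}\big(\Lambda-\lambda(A)\big)=\frac{\Lambda}{\rho}\,(|\cP|-1).\qedhere
\]
\end{proof}

\subsection{Discussion of the Performance Measure and the Assumptions}

\subsubsection{Backlog, Delay and Slowdown}

We state all results in terms of $X$. By Little's law, the mean sojourn time is $\E X/\Lambda$. Let $T_{\rm free}$ be the mean sojourn time of a packet that is alone in the network. If $A$ attains the maximum in \eqref{eq-load}, a packet created in $A$ has to cross this cut, so $T_{\rm free}\ge\rho/\Lambda$. With a single source, each of the $N-1$ transmissions of a lone packet occurs at rate at least $\Lambda/\rho$, so $T_{\rm free}\le N\rho/\Lambda$. Thus the slowdown is at most $\E X/\rho$, and with a single source it is at least $\E X/(N\rho)$.

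\subsubsection{Comparison with Centralized Routing}

Exponential delay in a single-source network is never forced by the network itself. By \cite{Edm}, there is a fractional packing of arborescences rooted at the source, of total weight $\Lambda/\rho$. A basic solution uses at most $N^2$ of them. Split the arrivals and the link epochs at random among the arborescences, according to their weights. Each link of each arborescence is then an M/M/1 queue with load $\rho$, so this scheme has $\E X\le N^3\rho/(1-\rho)$.

\subsubsection{Assumption of Equal Capacities}

The proof of Theorem~\ref{th-main} uses only lower bounds on the capacities. The theorem therefore holds for any network, if $\sigma$ is computed from the capacities $\min(c_{uv},c_{vu})$.

\subsection{Basic Notation}

The symbol $\subset$ means strict inclusion, logarithms are natural, and $C$ denotes absolute constants that may change from line to line.

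Let $S_v(t)$ be the set of packets that node $v$ has at time $t$. Packets that depart after time $0$ are kept in these sets, so $S_v(t)$ is non-decreasing in $t$. For non-empty $K\subseteq V$, let $S_K=\bigcup_{v\in K}S_v$ and $m_K=|S_K|$, and write $m_v$ for $m_{\{v\}}$. Under RU, transmissions increase $m_K$ at rate
\begin{equation}\label{eq-F}
F_K=\sum_{u\notin K,\ v\in K}c_{uv}\,\frac{|S_u\setminus S_K|}{|S_u\setminus S_v|},
\end{equation}
with the convention $0/0=0$.

Let $\cA$ be the generator of the chain. In steady state, $\E\cA\Psi=0$ for every bounded function $\Psi$. For non-negative finite functions $\Psi,\Psi_1,\Psi_2$, not necessarily bounded,
\begin{equation}\label{eq-comp}
\cA\Psi\le-\Psi_1+\Psi_2\quad\text{implies}\quad\E\Psi_1\le\E\Psi_2 .
\end{equation}
In discrete time, with $\cA\Psi$ the one-step drift, this is theorem 14.3.7 in \cite{MeTw}. The continuous-time case follows by uniformization.

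\section{Random-Useful Can Have Exponential Delay Above the Tree-Packing Number}\label{sec-exp}

\begin{theorem}\label{th-exp}
Fix $0<\beta<1$ and $1+\beta/2<\lambda<1+\beta$. There is $c_0>0$ and, for every large enough $N$, a bidirectional network with $N$ nodes and a single source of rate $\lambda$, such that:\\
(i) the load is $\lambda/(1+\beta)$, $\sigma\ge1$, and the degrees are bounded independently of $N$;\\
(ii) under RU, $\pr\{X\ge e^{c_0N}\}\to1$ as $N\to\infty$.
\end{theorem}

Taking $\beta\le\varepsilon$ gives networks with $\Lambda\le(1+\varepsilon)\sigma$. Taking $\beta$ close to $1$ gives networks with any prescribed load in $(3/4,1)$.

The intuition is as follows. The nodes lie on a line. Each cut of the line is crossed by one short edge of capacity $1$, and by many long edges of total capacity $\beta$. A long edge picks a random packet among those waiting anywhere under its span. If the backlog is spread evenly, about half of the packets that long edges carry over a given cut have already crossed it. The throughput is then about $1+\beta/2$. A higher throughput requires the backlog to decrease geometrically along the line.

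\subsection{The Network}

The construction has integer parameters $k\ge4$, $R\ge2$ and $n>k$; see Figure~\ref{fig}. The \emph{main} nodes are $0,1,\dots,n$, and node $0$ is the source. The edges are as follows.
\begin{itemize}
\item For $0\le i<n$, a \emph{short} edge $\{i,i+1\}$ of capacity $1$.
\item For $-k<u\le n-k$, a \emph{long} edge with index $u$ and capacity $\beta/k$, joining $\max(u,0)$ to $u+k$. (Capacities of parallel edges are added.)
\item For $n-k<u<n$, a long edge with index $u$ and capacity $\beta/k$, joining $u$ to a new node $w_u$. The node $w_u$ is joined to $n$ by an edge of capacity $1/k$, and also by a path of $R$ edges of capacity $2$. The $R$ nodes of this path other than $n$ are new, and form \emph{loop} $u$.
\end{itemize}
Thus $N=n+1+(k-1)R$. Only $n$ will grow. The loops create a backlog at the far end, from which the geometric growth starts.

\begin{figure}[h]
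\centering
\begin{tikzpicture}[scale=1.05]
\foreach \i in {0,...,7} \node[circle,fill,inner sep=1.6pt] (a\i) at (\i,0) {};
\node[circle,fill,inner sep=1.6pt] (p) at (7.8,1.1) {};
\node[circle,fill,inner sep=1.6pt] (q) at (7.8,-1.1) {};
\draw[thick] (a0)--(a7);
\foreach \i/\j in {0/1,0/2,0/3,1/4,2/5,3/6,4/7} \draw (a\i) to[bend left=45] (a\j);
\draw (a5) to[bend left=30] (p);
\draw (a6) to[bend right=25] (q);
\draw (p)--(a7)--(q);
\draw[very thick,dashed] (a7) .. controls (9.6,0.1) and (9.6,1.2) .. (p);
\draw[very thick,dashed] (a7) .. controls (9.6,-0.1) and (9.6,-1.2) .. (q);
\draw[->] (-1,0)--(-0.2,0) node[midway,above] {$\lambda$};
\node at (0,-0.3) {$0$};
\node at (6.9,-0.3) {$n$};
\node at (7.8,1.4) {$w_{n-2}$};
\node at (7.8,-1.4) {$w_{n-1}$};
\end{tikzpicture}
\caption{The construction, drawn with $k=3$. Dashed curves are paths of $R$ edges.}
\label{fig}
\end{figure}

The short edges and the paths form a spanning tree with capacities at least $1$, so $\sigma\ge1$. Among the cuts that split the main nodes into $\{0,\dots,i\}$ and $\{i+1,\dots,n\}$, the smallest capacity is $1+\beta$. Every other cut contains two short edges or an edge of capacity $2$. This proves (i). By Theorem~\ref{th-known} the network is stable, and in the rest of this section it is in steady state.

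For $0\le i\le n$, let $K_i$ consist of the main nodes to the right of $i$ and of all the loops. We use the following variables.
\begin{itemize}
\item For $0\le i<n$, $Q_i$ is the number of packets absent from all nodes of $K_i$. For $i<0$, $Q_i=0$.
\item For $n-k<u<n$, $Q_{u+k-1}$ is the number of packets absent from $w_u$. This defines $Q_n,\dots,Q_{n+k-2}$.
\item For $1\le u\le n$, $H_u=|S_{K_u}\setminus S_u|$ is the number of packets that have jumped over $u$ and have not yet reached it. For $u\le0$, $H_u=0$.
\end{itemize}

For $0\le i<n$, let $f_i=F_{K_i}\le2$ be the rate at which $Q_i$ decreases. The long edges entering $K_i$ have indices $i-k<u\le i$. The left end of edge $u$ lacks exactly $Q_{u-1}+H_u$ packets, and its right end lacks at least $Q_{u+k-1}$. So at least $Q_{u+k-1}-Q_{u-1}-H_u$ packets are useful on it from left to right. At most $Q_i-Q_{u-1}$ of the useful packets are absent from $K_i$. Hence this edge contributes to $f_i$ at most
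\begin{equation}\label{eq-eff}
\frac\beta k\cdot\frac{Q_i-Q_{u-1}}{(Q_i-Q_{u-1})+(Q_{u+k-1}-Q_i-H_u)},
\end{equation}
provided that the second term of the denominator is positive.

We also need a balance identity. Let $Q$ be the number of packets absent from a node set $K$ with $0\notin K$. Then $Q$ increases at rate $\lambda$ and decreases at rate $F_K$. For $\theta>0$, the relation $\E\cA e^{-\theta Q}=0$ reads
\begin{equation}\label{eq-bal}
\E\big[F_K\,e^{-\theta Q}\big]=\lambda e^{-\theta}\,\E e^{-\theta Q}.
\end{equation}

\subsection{Two Auxiliary Estimates}

The first estimate says that the $H_u$ are not large, even under the weight $e^{-\theta Q_i}$. Fix $z>1$ with $z^k<1/\beta$.

\begin{lemma}\label{lem-holes}
There are $\theta_0>0$ and $C_1\ge1$, depending only on $\beta,k,z$, such that for $0<\theta\le\theta_0$, $0\le i<n$ and $1\le u\le n$,
\[
\E\big[e^{-\theta Q_i}z^{H_u}\big]\le C_1^{\,n-u+1}\,\E e^{-\theta Q_i}.
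\]
\end{lemma}

\begin{proof}
Let $a\in\{1,1/k\}$ and $y\in\{z,z^k\}$. Suppose that a non-negative function $H$ of the state has jumps $\pm1$, increases at rate at most $a\beta$, and decreases at rate at least $a$ outside a set of states $I$. Since $Q_i$ decreases at rate at most $2$, the function $\Psi=e^{-\theta Q_i}y^H$ satisfies
\[
\cA\Psi\le\Psi\big[-a(y-1)(1/y-\beta)+2y(e^\theta-1)+\mathbf 1_I\big].
\]
For small $\theta$, the bracket is at most $-\delta+\mathbf 1_I$, with $\delta\in(0,1)$ depending only on $\beta,k,z$. By \eqref{eq-comp},
\begin{equation}\label{eq-idle}
\E\Psi\le\delta^{-1}\,\E[\Psi\mathbf 1_I].
\end{equation}

A packet that is in loop $u$ but not at $n$ has entered the loop by the long edge, and so it is at $w_u$. Therefore $H^{(u)}=|S_{w_u}\setminus S_n|$ increases at rate at most $\beta/k$, and decreases at rate at least $1/k$ when positive. Moreover $H_n\le\sum_uH^{(u)}$, so $z^{H_n}\le\sum_uz^{kH^{(u)}}$. Applying \eqref{eq-idle} with $a=1/k$, $y=z^k$ and $I=\{H^{(u)}=0\}$ proves the claim for $H_n$, with $C_1=k/\delta$.

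Now let $1\le u<n$. Only long edges can increase $H_u$, and they do so at rate at most $\beta$. Link $(u+1,u)$ decreases $H_u$ at rate $1$, except on $I=\{S_{u+1}\subseteq S_u\}$. On $I$, every packet counted in $H_u$ is also counted in $H_{u+1}$. So \eqref{eq-idle} with $a=1$ and $y=z$ gives the claim by downward induction on $u$.
\end{proof}

The second estimate says that the nodes $w_u$ lag behind node $n$.

\begin{lemma}\label{lem-loop}
If $\theta>0$ and $\lambda e^{-\theta}\ge1$, then for $n\le j\le n+k-2$,
\[
\E e^{-\theta Q_j}\le(1+\theta/4)^{-R}\,\E e^{-\theta Q_{n-1}}.
\]
\end{lemma}

\begin{proof}
Let $u=j-k+1$, and let $n=v_0,v_1,\dots,v_R=w_u$ be the path of loop $u$. Let $P_l$ be the number of packets absent from $\{v_l,\dots,v_R\}$. Then $Q_{n-1}\le P_0\le\dots\le P_R=Q_j$. For $l\ge1$, $P_l$ decreases at rate at most $2/k+2\cdot\mathbf 1\{P_l>P_{l-1}\}$. Since $2/k\le1/2$, \eqref{eq-bal} gives
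\[
\tfrac14\,\E e^{-\theta P_l}\le\E\big[e^{-\theta P_l}\mathbf 1\{P_l>P_{l-1}\}\big]\le\theta^{-1}\big(\E e^{-\theta P_{l-1}}-\E e^{-\theta P_l}\big).
\]
Thus $(1+\theta/4)\,\E e^{-\theta P_l}\le\E e^{-\theta P_{l-1}}$ for $l=1,\dots,R$.
\end{proof}

\subsection{Proof of Theorem~\ref{th-exp}(ii)}

We choose the constants in order; none depends on $n$. Take $k\ge4$ and $\omega>0$ with $1+\beta(k+1)/(2k)\le\lambda-3\omega$. Then take $r>1$ and $0<\zeta<r^{-k}/2$ such that
\begin{equation}\label{eq-choice}
1+\frac\beta k+\frac\beta k\sum_{a=1}^{k-1}\frac{ar^k+\zeta}{(ar^k+\zeta)+((k-a)r^{-k}-2\zeta)}\le\lambda-2\omega .
\end{equation}
This is possible because the left side equals $1+\beta(k+1)/(2k)$ at $r=1$, $\zeta=0$. Fix $z$ as above, and then $\theta\in(0,\theta_0]$ with $\lambda e^{-\theta}\ge\lambda-\omega$. Note that $\lambda-\omega>1$. A large constant $M$, and after it $R$, are chosen below.

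We compare the $Q_j$ with a geometric profile. Let $\Delta_j=Mr^{n-j}$, and define $q_j$ for all integers $j$ by $q_{-1}=0$ and $q_j-q_{j-1}=\Delta_j$. Put $Y_j=Q_j-q_j$ for $j\ge0$, and $Y_j=0$ for $j<0$. Then $Q_j\ge q_j+Y_j$ in both cases. Let
\[
\varphi_j=\E e^{-\theta Y_j},\qquad\varphi^*=\max_{-k\le j\le n+k-2}\varphi_j<\infty .
\]
We will show that the maximum is not attained at any $j\ge0$.

Fix $0\le i<n$. Let $\cG_i$ be the event that $Y_j\ge Y_i-\zeta\Delta_i$ for all $i-k\le j<i+k$, and that $H_u\le\zeta\Delta_i$ for all $i-k<u\le i$. On $\cG_i$, for $u=i-a+1$ with $1\le a<k$,
\[
Q_i-Q_{u-1}\le(ar^k+\zeta)\Delta_i,\qquad Q_{u+k-1}-Q_i-H_u\ge\big((k-a)r^{-k}-2\zeta\big)\Delta_i>0 .
\]
Use \eqref{eq-eff} for these edges, and bound the contributions of the short edge and the remaining long edge by their capacities. By \eqref{eq-choice}, $f_i\le\lambda-2\omega$ on $\cG_i$. Now \eqref{eq-bal} gives
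\[
(\lambda-\omega)\varphi_i\le\E\big[f_ie^{-\theta Y_i}\big]\le(\lambda-2\omega)\varphi_i+2\,\E\big[e^{-\theta Y_i}\mathbf 1_{\cG_i^c}\big].
\]
If $Y_j<Y_i-\zeta\Delta_i$, then $e^{-\theta Y_i}\le e^{-\theta\zeta\Delta_i}e^{-\theta Y_j}$. For the events $\{H_u>\zeta\Delta_i\}$ we use Lemma~\ref{lem-holes} and Markov's inequality. Together these yield
\[
\varphi_i\le\frac2\omega\Big(2k\,e^{-\theta\zeta Mr^{n-i}}+k\,C_1^{\,n-i+k}z^{-\zeta Mr^{n-i}}\Big)\varphi^* .
\]
Because $r>1$, the factor in front of $\varphi^*$ tends to $0$ as $M\to\infty$, uniformly in $n-i\ge1$. Choose $M$ so that it is at most $1/2$.

For $n\le j\le n+k-2$ we have $q_j-q_{n-1}\le kM$. Choose $R\ge2$ with $(1+\theta/4)^R\ge e^{\theta kM}$. Then Lemma~\ref{lem-loop} gives $\varphi_j\le\varphi_{n-1}\le\varphi^*/2$.

So the maximum is attained at a negative index, and $\varphi^*=1$. In particular $\varphi_0\le1$, and hence $\pr\{Q_0\le q_0/2\}\le e^{-\theta q_0/2}$. Since $X\ge Q_0$, $q_0=Mr^n$, and $N-n$ is constant, (ii) follows. \qed

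\section{Random-Useful Delay Below the Tree-Packing Number}\label{sec-main}

We now show that nothing like the example of Section~\ref{sec-exp} can happen below $\sigma$.

\begin{theorem}\label{th-main}
Consider a bidirectional network with $N\ge3$ nodes and arbitrary capacities and arrival rates, under RU.\\
(i) If $\sigma\ge(1+\varepsilon)\Lambda$, where $0<\varepsilon\le1/2$, then the network is stable and
\[
\E X\le\exp\Big(\frac C\varepsilon\,\log^2N\,\log^2\frac{\log N}{\varepsilon}\Big).
\]
(ii) If $\rho<1/2$, then the same bound holds with $\varepsilon=\min\{1/2,\ 1/(2\rho)-1\}$.
\end{theorem}

Part (ii) follows from (i) and Lemma~\ref{lem-half}, so it suffices to prove (i). From now on time is scaled so that $\Lambda=1$. We fix $0<\varepsilon\le1/2$ and a parameter $0<\eta\le\varepsilon/16$.

\subsection{Proof Highlights}

We want to show that the least informed node gains packets faster than they arrive, unless it already has almost all of them. Suppose that it does not, and start from a moment when it is furthest behind. Going backward in time, we grow a set $K$ of nodes that \emph{jointly} have few packets. Many neighbors of $K$ can be added to it. Indeed, if most neighbors had many packets that $K$ lacks, RU would bring new packets into $K$ too quickly. Each enlargement multiplies our error bound by a factor. Adding one node at a time therefore gives an exponential bound.

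To do better, we use $\sigma>\Lambda$ to build a hierarchy of clusters with $O(\log N)$ levels. Once its sub-clusters are contracted, each cluster is an expander whose cuts all have capacity greater than $\Lambda$. We prove the desired property for every cluster, by induction on the level. Expansion makes $K$ grow quickly. The induction hypothesis allows $K$ to absorb all the sub-clusters it touches in a single move, however long or complicated they are. The price is a small loss of rate at each level.

Sections~\ref{sec-reg}--\ref{sec-drift} apply to any network with $\rho<1$. Bidirectionality is used only in Section~\ref{sec-hier}. The capacities enter only through the fact that $m_K$ increases at rate \emph{at least} $F_K$. We may therefore replace them by smaller numbers in \eqref{eq-F} and in all the definitions below.

\subsection{Regular Sample Paths}\label{sec-reg}

\begin{definition}
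Let $Z\ge2$, and let $T$ be a positive integer. A sample path on $[0,T]$ is \emph{$Z$-regular} if for all non-empty $K\subseteq V$ and all $0\le s\le t\le T$,
\[
m_K(t)-m_K(s)\ge(1-\eta)\int_s^t\min\{F_K(x),2\}\,dx-Z .
\]
\end{definition}

\begin{lemma}\label{lem-reg}
From any initial state, the path is $Z$-regular with probability at least $1-2^N(T+1)e^{-\eta(Z-2)}$.
\end{lemma}

\begin{proof}
Fix $K$ and an integer $s$. The counting process $m_K$ has intensity at least $F_K$. Hence
\[
\exp\Big(-\eta\,[m_K(t)-m_K(s)]+(1-e^{-\eta})\int_s^t\min\{F_K(x),2\}\,dx\Big),\qquad t\ge s,
\]
is a supermartingale. We have $1-e^{-\eta}\ge\eta(1-\eta)$. By the maximal inequality, the required bound holds for all $t\ge s$, with $Z-2$ in place of $Z$, except with probability at most $e^{-\eta(Z-2)}$. Take a union bound over $K$ and $s$. Rounding a non-integer $s$ upward removes at most $2$ from the integral, and intervals shorter than $1$ satisfy the bound trivially.
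\end{proof}

\subsection{Service Guarantees and Their Composition}\label{sec-comp}

This subsection is deterministic: it concerns a fixed sample path on $[0,T]$. For non-empty $U\subseteq V$, let
\[
\ell_U(t)=\min_{v\in U}m_v(t),\qquad g_U(t)=m_U(t)-\ell_U(t).
\]
Thus $g_U$ is the largest number of packets that are present in $U$ but missing at one node of $U$.

\begin{definition}\label{def-served}
A set $U$ is \emph{$(\mu,b)$-served} if, for every interval $[s,t]\subseteq[0,T]$ throughout which $g_U>b$,
\[
\ell_U(t)-\ell_U(s)\ge\mu(t-s)-b .
\]
\end{definition}

A single node has $g_U\equiv0$, so it is $(\mu,b)$-served for all $\mu$ and all $b\ge0$.

Suppose that $U$ is partitioned into parts. Give a part $A$ the weight $w(A)=\max\{1,c(A,V\setminus A)\}$. For a non-empty union $K$ of parts, let $w(K)$ be the sum of their weights, and let
\[
\gamma(K)=c(U\setminus K,K)-(1+\varepsilon/2).
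\]
Call $K$ \emph{full} if $S_K=S_U$ in every state. In particular, $U$ is full.

\begin{definition}\label{def-fill}
The partitioned set $U$ \emph{fills in $J$ rounds} if the following two conditions hold.
\begin{enumerate}
\item Every non-empty union $K$ of parts that is not full has $\gamma(K)\ge\varepsilon/4$.
\item Every chain $K_0\subset K_1\subset\cdots$ of such unions with $w(K_{i+1})\ge w(K_i)+\gamma(K_i)/2$ has at most $J$ members.
\end{enumerate}
\end{definition}

The next lemma is the key step.

\begin{lemma}\label{lem-key}
Let the path be $Z$-regular, and let $1\le\mu\le1+\varepsilon/4$, $b\ge Z$ and $\Gamma=4/\eta^2$. Suppose that $U$ fills in $J$ rounds and that each of its parts is $(\mu+\eta,b)$-served. Then $U$ is $(\mu,b')$-served, where $b'=Nb\,\Gamma^{2J+1}$.
\end{lemma}

\begin{proof}
Let $g_U>b'$ throughout $[s,t]$. Consider the highest line of slope $\mu$ that lies below $\ell_U$ on this interval:
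\[
L(x)=\mu x+\inf_{y\in[s,t]}\big(\ell_U(y)-\mu y\big).
\]
Then
\begin{equation}\label{eq-above}
m_v(x)\ge L(x)\quad\text{for all }v\in U,\ x\in[s,t].
\end{equation}
Define the \emph{height} of a non-empty set $K\subseteq U$ at time $x\in[s,t]$ by $d(K,x)=m_K(x)-L(x)$. We describe two moves. In both of them we assume that
\begin{equation}\label{eq-move}
d(K,x)\le r,\qquad r\ge Nb,\qquad\tau=2r/\eta,\qquad x-\tau\ge s .
\end{equation}

\smallskip\noindent\textbf{Closing move.} \emph{If $\bar K$ is the union of the parts that meet $K$, then $d(\bar K,x-\tau)\le\Gamma r$.}

Let $A$ be such a part, and let $v\in A\cap K$. By \eqref{eq-above} and \eqref{eq-move},
\[
\ell_A(x)-\ell_A(x-\tau)\le m_v(x)-L(x-\tau)\le r+\mu\tau<(\mu+\eta)\tau-b .
\]
Since $A$ is $(\mu+\eta,b)$-served, $g_A(y)\le b$ at some time $y\in[x-\tau,x]$. The packet sets are non-decreasing, so
\[
|S_A(x-\tau)\setminus S_K(x)|\le|S_A(y)\setminus S_v(y)|\le b .
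\]
Summing over the parts gives $m_{\bar K}(x-\tau)\le m_K(x)+Nb$. Hence $d(\bar K,x-\tau)\le2r+\mu\tau\le\Gamma r$.

\smallskip\noindent\textbf{Growing move.} \emph{Let $K$ be a union of parts that is not full, and let $\gamma=\gamma(K)$. There is a set $I\subseteq U\setminus K$ such that $d(K\cup I,x-\tau)\le\Gamma r$, and the parts meeting $I$ have total weight at least $\gamma/2$.}

Let $B=r+\mu\tau\le5r/\eta$. For $u\in U\setminus K$, put $\xi_u=|S_u(x-\tau)\setminus S_K(x)|/B$. For all $y\in[x-\tau,x]$ and $v\in K$,
\[
|S_u(y)\setminus S_K(y)|\ge\xi_uB,\qquad|S_K(y)\setminus S_v(y)|\le m_K(x)-L(x-\tau)\le B .
\]
Also $|S_u\setminus S_v|\le|S_u\setminus S_K|+|S_K\setminus S_v|$. So, by \eqref{eq-F}, throughout $[x-\tau,x]$,
\begin{equation}\label{eq-f}
F_K\ge f:=\sum_{u\in U\setminus K}c(\{u\},K)\,\frac{\xi_u}{1+\xi_u}.
\end{equation}
On the other hand, $m_K(x)-m_K(x-\tau)\le B$. Regularity now gives
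\[
(1-\eta)\,\tau\min\{f,2\}\le B+Z\le(\mu+\eta)\tau .
\]
Write $\kappa=1+\varepsilon/2$. Our bounds on $\mu$ and $\eta$ imply $(\mu+\eta)/(1-\eta)\le\kappa<2$, and therefore $f\le\kappa$.

Call $u\in U\setminus K$ \emph{near} if $\xi_u\le2\kappa/\gamma$. The other nodes have $\xi_u/(1+\xi_u)\ge2\kappa/(2\kappa+\gamma)$. Since $f\le\kappa$, their total capacity into $K$ is at most $\kappa+\gamma/2$. But $c(U\setminus K,K)=\kappa+\gamma$, so the near nodes have capacity at least $\gamma/2$ into $K$. The parts that contain near nodes thus have total weight at least $\gamma/2$. Each weight is at least $1$, so we can select at most $\lceil\gamma/2\rceil$ of these parts with total weight at least $\gamma/2$. Let $I$ consist of one near node from each selected part. Using $\gamma\ge\varepsilon/4$, we get
\[
\sum_{u\in I}\xi_u\le\Big(\frac\gamma2+1\Big)\frac{2\kappa}\gamma\le\frac54\Big(1+\frac8\varepsilon\Big)\le\frac{11}\varepsilon .
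\]
Since $m_{K\cup I}(x-\tau)\le m_K(x)+B\sum_{u\in I}\xi_u$, it follows that
\[
d(K\cup I,x-\tau)\le B\Big(1+\frac{11}\varepsilon\Big)\le\frac{60\,r}{\varepsilon\eta}\le\Gamma r .
\]

\smallskip\noindent\textbf{Iteration.} By the definition of $L$, there are $x_0\in[s,t]$ and $v_0\in U$ with $d(\{v_0\},x_0)\le1$. We claim that $x_0-s<\eta b'$.

Suppose not. Starting from $\{v_0\}$ at time $x_0$, make a closing move. Then, as long as the current union of parts is not full, make a growing move followed by a closing move. In move number $i=0,1,\dots$ use $r=r_i=Nb\,\Gamma^i$. By Definition~\ref{def-fill}, a full set $K$ is reached after at most $2J+1$ moves. The total time we go back is at most
\[
\sum_{i=0}^{2J}\frac{2r_i}\eta\le\frac{4r_{2J}}\eta=\eta b',
\]
so every move satisfies \eqref{eq-move}. At the final time $x\in[s,t]$,
\[
m_U(x)=m_K(x)\le L(x)+r_{2J+1}\le\ell_U(x)+b' .
\]
This contradicts $g_U(x)>b'$ and proves the claim.

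Finally, $L(x_0)\ge\ell_U(x_0)-1\ge\ell_U(s)-1$. Therefore
\[
\ell_U(t)\ge L(x_0)+\mu(t-x_0)\ge\ell_U(s)+\mu(t-s)-1-2\eta b'\ge\ell_U(s)+\mu(t-s)-b' .\qedhere
\]
\end{proof}

\subsection{From a Service Guarantee to the Steady State}\label{sec-drift}

\begin{proposition}\label{prop-drift}
Let $\rho<1$ and $G\ge1$. Suppose that, for all $Z\ge2$ and all $T$, the set $V$ is $(1+\eta,GZ)$-served on every $Z$-regular path. Then the network is stable and $\E X\le C\,(NG/\eta)^5$.
\end{proposition}

\begin{proof}
Let $P=NG/\eta$, which is at least $64$. Take $Z=P^3$, $b=GZ$ and $T=\lceil4b/\eta\rceil$, so that $T+1\le3P^4$. Let $\mathcal R$ be the event that the path on $[0,T]$ is $Z$-regular. By Lemma~\ref{lem-reg}, from any initial state,
\[
\pr(\mathcal R^c)\le3P^4e^{P+1-P^2}\le\eta/8 .
\]

Write $g=g_V$. This is the largest number of packets missing at a node. It is a function of the state, and there are at most $Ng$ packets in the network. Let $\Pi$ be the number of arrivals in $[0,T]$, a Poisson variable with mean $T$. Always $g(T)\le g(0)+\Pi$. If $g\le b$ at some time in $[0,T]$, then $g(T)\le b+\Pi$. Otherwise, on $\mathcal R$, we have $g(T)\le g(0)+\Pi-(1+\eta)T+b$. So if $g(0)\ge2T$, then in all cases
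\[
0\le g(T)\le g(0)+W,\qquad\text{where }W=\Pi+b-(1+\eta)T\,\mathbf 1_{\mathcal R}.
\]
Here $\E W\le-\eta T/2$ and $\E W^2\le CT^2$. Squaring gives
\[
\E\,g(T)^2-g(0)^2\le-\eta T\,g(0)+CT^2 .
\]
With a larger $C$, this also holds when $g(0)<2T$, because then $g(T)\le2T+\Pi$.

Since $\rho<1$, the empty state can be reached from every state, so the chain sampled at multiples of $T$ is irreducible. The sublevel sets of $g$ are finite. Foster's criterion gives stability, and the discrete-time form of \eqref{eq-comp} gives $\E g\le CT/\eta$ in steady state. Hence $\E X\le CNT/\eta\le CP^5$.
\end{proof}

\subsection{The Hierarchy of Clusters}\label{sec-hier}

Now let the network be bidirectional, with $\sigma\ge1+\varepsilon$. For the purposes of the analysis, replace every capacity greater than $2$ by $2$. Then $c(\cP)<N^2$ for every partition $\cP$, and we still have
\begin{equation}\label{eq-NW}
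c(\cP)\ge(1+\varepsilon)(|\cP|-1).
\end{equation}
To see this, merge the parts of $\cP$ that are joined by truncated edges, and call the result $\cP^*$. The merging uses at least $|\cP|-|\cP^*|$ edges of capacity $2$, and no edge between parts of $\cP^*$ is truncated. So $c(\cP)\ge2(|\cP|-|\cP^*|)+(1+\varepsilon)(|\cP^*|-1)$, which implies \eqref{eq-NW}.

Let
\[
h=\log(2N^2),\qquad\alpha=\frac\varepsilon{24h},\qquad J=\Big\lceil2+\frac8\alpha\log(2h)\Big\rceil .
\]

\begin{lemma}\label{lem-hier}
Every partition $\cP$ of $V$ has a coarsening $\cP'$ such that $c(\cP')\le c(\cP)/2$, and each $U\in\cP'$, partitioned by $\cP$, fills in $J$ rounds.
\end{lemma}

\begin{proof}
The case $|\cP|=1$ is trivial. Otherwise \eqref{eq-NW} shows that $w(A)=c(A,V\setminus A)$ for all $A\in\cP$. In particular, $w(V)=2c(\cP)\le e^h$. Let $\Ent(x)=-x\log x-(1-x)\log(1-x)$.

Start with the single block $V$. Whenever a block $U$ contains a non-empty union of parts $K\subset U$ with
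\begin{equation}\label{eq-split}
c(K,U\setminus K)<1+\frac{3\varepsilon}4+\alpha\,w(U)\Ent\Big(\frac{w(K)}{w(U)}\Big),
\end{equation}
split $U$ into $K$ and $U\setminus K$. Let $\cP'$ be the final collection of blocks.

The sum of $w(U)\log w(U)$ over the blocks is initially at most $2h\,c(\cP)$, and is always non-negative. Each split reduces it by exactly $w(U)\Ent(w(K)/w(U))$. There are $|\cP'|-1$ splits. Adding up \eqref{eq-split}, and then applying \eqref{eq-NW} to $\cP'$, we obtain
\[
c(\cP')\le\Big(1+\frac{3\varepsilon}4\Big)(|\cP'|-1)+2\alpha h\,c(\cP)\le\Big(1-\frac\varepsilon6\Big)c(\cP')+\frac\varepsilon{12}\,c(\cP).
\]
Hence $c(\cP')\le c(\cP)/2$.

Let $U\in\cP'$, let $K\subset U$ be a non-empty union of parts, and let $x=w(K)/w(U)$. Then $e^{-h}\le x\le1-e^{-h}$. Since \eqref{eq-split} fails, $\gamma(K)\ge\varepsilon/4+\alpha\,w(U)\Ent(x)$. This gives the first condition of Definition~\ref{def-fill}. It also shows that consecutive members of a chain as in the second condition have weight fractions satisfying $x'\ge x+(\alpha/2)\Ent(x)$.

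If $x\le1/2$, put $y=\log(1/x)\in[\log2,h]$. Then $x'\ge x(1+\alpha y/2)$ and $\alpha y/2\le1$, so $\log(1/x')\le(1-\alpha/4)y$. If $x>1/2$, put $y=\log(1/(1-x))\in[\log2,h]$. Then $1-x'\le(1-x)(1-\alpha y/2)$, so $\log(1/(1-x'))\ge(1+\alpha/2)y$. Each of the two ranges therefore contains at most $1+(4/\alpha)\log(2h)$ members of the chain.
\end{proof}

We can now finish the proof of Theorem~\ref{th-main}(i). Let $D=\lceil2\log_2N\rceil$ and $\eta=\varepsilon/(16D)$. Let $\cP_0$ be the partition into single nodes, and obtain $\cP_1,\dots,\cP_D$ by repeated use of Lemma~\ref{lem-hier}. Then $c(\cP_D)<N^22^{-D}\le1$, so $\cP_D=\{V\}$ by \eqref{eq-NW}. For $0\le j\le D$, put
\[
\mu_j=1+(D+1-j)\eta\le1+\varepsilon/4,\qquad b_j=Z\,\big(N\Gamma^{2J+1}\big)^j .
\]
On a $Z$-regular path, every member of $\cP_j$ is $(\mu_j,b_j)$-served. This is trivial for $j=0$, and Lemma~\ref{lem-key} gives the induction step. Thus $V$ is $(1+\eta,GZ)$-served, with $G=(N\Gamma^{2J+1})^D$. We have
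\[
\log G=D\Big(\log N+(2J+1)\log\frac4{\eta^2}\Big)\le\frac C\varepsilon\,\log^2N\,\log^2\frac{\log N}\varepsilon .
\]
Since $\rho<1$ by Lemma~\ref{lem-half}, Proposition~\ref{prop-drift} completes the proof. \qed

\section{Single-Source Networks Delay Results}\label{sec-single}

A single application of Lemma~\ref{lem-key} gives bounds that are valid up to full capacity. The \emph{conductance} of a connected undirected graph is the minimum, over all cuts, of the number of edges in the cut divided by the smaller of the degree sums of its two sides.

\begin{theorem}\label{th-single}
Consider a network with a single source and load $\rho<1$, under RU.\\
(i) For arbitrary capacities, not necessarily bidirectional, $\E X\le\big(2/(1-\rho)\big)^{CN}$.\\
(ii) If the network is a simple undirected graph with unit capacities and conductance $\Phi$, then $\E X\le N^{C(\rho)/\Phi}$, where $C(\rho)$ depends only on $\rho$.
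\end{theorem}

\begin{proof}
Scale time so that $\Lambda=1$. Let $\varepsilon=\min\{1/2,1/\rho-1\}$ and $\eta=\varepsilon/16$. Take $U=V$, partitioned into single nodes. Every set that contains the source is full. Every other non-empty set $K$ has $c(V\setminus K,K)\ge1+\varepsilon$, and therefore
\[
\gamma(K)\ge\frac\varepsilon3\,c(V\setminus K,K)\ge\frac\varepsilon4 .
\]
If $V$ fills in $J$ rounds, then Lemma~\ref{lem-key} with $\mu=1+\eta$ and $b=Z$, followed by Proposition~\ref{prop-drift}, gives
\[
\E X\le C\big(N^2\,\Gamma^{2J+1}/\eta\big)^5 .
\]
We can always take $J=N$. Since $\varepsilon\ge(1-\rho)/2$, this proves (i).

In case (ii), the weight of a node is proportional to its degree. For a non-empty $K\subset V$, the fraction $x=w(K)/w(V)$ thus lies in $[N^{-2},1-N^{-2}]$. Along a chain as in Definition~\ref{def-fill}, $x'\ge x+(\varepsilon\Phi/6)\min\{x,1-x\}$. So we can take $J\le C\log N/(\varepsilon\Phi)$, which proves (ii).
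\end{proof}

By Theorems~\ref{th-exp} and~\ref{th-single}(i), at each fixed load in $(3/4,1)$, the worst-case value of $\E X$ over bidirectional single-source networks with $N$ nodes is $e^{\Theta(N)}$.

\section{Conclusions}\label{sec-concl}

In bidirectional networks, the stability of RU and its delay are governed by different quantities. Stability is decided by cuts. The worst-case delay is decided by the tree-packing number: it is at most quasi-polynomial when the arrival rate is below $\sigma$ by a fixed factor, and it can be exponential when the rate exceeds $\sigma$ by an arbitrarily small fixed factor. In particular, RU can use any fixed fraction less than one half of the capacity of any bidirectional network with quasi-polynomial slowdown.

Two questions remain open. The first is whether the bound in Theorem~\ref{th-main} can be made polynomial. The second is the location of the transition in terms of the load $\rho$, in place of the ratio $\Lambda/\sigma$. Our results put it between $1/2$ and $3/4$.

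\end{document}
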